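# How Many Tasks Can Context Create? Library Bounds for Frozen-Prior In-Context Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

At finite context length, a Bayes predictor with a frozen prior on $M$ tasks can be arbitrarily more accurate than its closest supported task. We bound how many new tasks it can acquire in this way. For arbitrary likelihoods, prior weights and context length, there is a library of at most $3M$ distributions such that, under every data distribution, the excess log loss is at least $1/64$ of the squared Hellinger distance to the library. A library of size $M^{O(1)}$ gives a corresponding bound in KL divergence for all context lengths at once. No separation, moment or boundedness condition is used. Consequently, the number of tasks a frozen prior needs in order to learn a class is governed by the covering number of that class. The linear bound depends on exact updating: it fails when the likelihood is raised to any power $\eta\in(0,1)$. In Gaussian location models the critical power is $1/2$. For Gaussian task distributions we also find the exact high-dimensional risk of the best frozen prior at each context length.

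## 1 Introduction

In-context learning (ICL) is often modelled as Bayesian inference over tasks acquired in pre-training (Xie et al., 2022). If pre-training uses finitely many tasks, the predictor that minimizes the pre-training loss is the posterior predictive over those tasks (Raventós et al., 2023). Its behavior on other tasks determines how much of ICL this model can explain.

Liu et al. (2026) study that behavior. Assuming a unique KL-closest task and an exponential-moment condition, they prove that the risk converges exponentially to the risk of that task. They read this approximation floor as saying that context cannot create an omitted task. They also observe that the risk can lie below the floor at finite context length, and that their rate deteriorates as the support becomes dense.

The gain over the floor can be unbounded. Put the uniform prior on $M$ orthonormal Gaussian means and let the true mean be $0$. Every supported task has squared error $1$. The squared error of the posterior mean is the sum of the squared posterior weights, which tends to $0$ as $M\to\infty$ at any fixed context length. So context can create a task. The convex hull of $M$ distributions may contain $e^{\Omega(M)}$ well-separated points, which leads to the following questions.

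> *How many omitted tasks can a frozen prior learn by mixing? Is there a floor that holds at every context length?*

> *At each context length, mixing adds at most $2M$ tasks to the original $M$. Up to a universal constant, the approximation floor of this enlarged library bounds the risk under every data distribution.*

**Scope and object.** The results concern exact and tempered Bayes predictors on i.i.d. contexts. The support and weights are arbitrary, so the bounds cover priors designed with full knowledge of the test tasks and the context length.

**Contributions.**

1. **Library bounds (Theorems 1 and 3, Corollary 4).** We prove a linear bound at each context length and a polynomial bound for all lengths together. They tie the task complexity of Bayesian ICL to metric entropy for every class of distributions.

2. **Critical temperatures (Theorems 5 and 6).** Any flattening of the likelihood allows superlinearly many tasks to be created, already in binary classification. For Gaussian locations this is possible below power $1/2$ and impossible above it.

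3. **The best frozen prior (Theorem 7).** For Gaussian tasks we give an explicit lower bound with three regimes. It holds in every dimension and is attained as the dimension grows.

**Relation to classical misspecified Bayes.** Concentration theorems (Berk, 1966; Kleijn and van der Vaart, 2012) identify the floor once the posterior has settled near the KL minimizers. Our bounds also hold before that, while the posterior is spread over many distant tasks.

## 2 Related Work

**ICL with finitely many tasks.** Raventós et al. (2023) compare Transformers with the Bayes predictor over a sampled task pool. Cagnetta and Christensen (2026) study when training selects that predictor. Müller et al. (2024) give examples in which posterior averaging fits functions outside the prior and then deteriorates with more context. We bound what this mechanism can achieve over all finite priors.

**Averaging versus combination.** Minka (2000) argues that Bayesian averaging performs soft selection rather than model combination. Grünwald and van Ommen (2017) show that a misspecified Bayes mixture can nevertheless predict better than every component. Aggregation theory gives upper bounds relative to the best component (Leung and Barron, 2006; Høgsgaard et al., 2026). We know of no earlier lower bound that is uniform over likelihoods, data distributions and sample sizes.

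**Gaussian mixtures.** Ma et al. (2024) and Barletta and Dytso (2026) bound the number of components needed to approximate a given mixture or to have small Fisher information. Edelsbrunner et al. (2013) show that the number of modes can be superlinear in the number of components. Our object is the risk of the posterior mean under a different data distribution.

**Sources of the arguments.** Lemma 8 uses tensorization of entropy (Han, 1978). It is a next-observation analogue of the reweighted information inequality of Niles-Weed (2026), which passes from Fisher divergence to KL divergence from a reweighted mixture. The first step in the proof of Theorem 5 is a tempered version of that inequality. We also use Cesàro averaging as in Yang and Barron (1999), the importance-sampling truncation of Chatterjee and Diaconis (2018), and the random energy calculation of Derrida (1981).

## 3 Problem Setup

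**Task and data model.** A task is a probability distribution on a measurable space $\mathcal X$, whose points may be input–output pairs. The context $D_k=(X_1,\dots,X_k)$, $k\ge0$, is i.i.d. from an arbitrary task $P$.

**Frozen prior.** The prior gives positive weights $\pi_j$ to tasks $P_1,\dots,P_M$, where $M\ge2$ and repetitions are allowed. Let $\mathcal K$ be their convex hull and $U=M^{-1}\sum_jP_j$. Lower-case letters denote densities with respect to $U$, and $p_j(D_k)=\prod_tp_j(X_t)$.

**Bayesian ICL predictor.** The posterior weights and the predictive distribution are
$$
w_j(D_k)\propto\pi_jp_j(D_k),\qquad Q_{D_k}=\sum_jw_j(D_k)P_j .
$$
The $\eta$-tempered predictor uses $w_j(D_k)\propto\pi_jp_j(D_k)^\eta$.

**Prediction risk.** The excess log loss on the next example is
$$
R_k(P)=\mathbb E\,\mathrm{KL}(P\|Q_{D_k}),
$$
and $R_k^\eta(P)$ is its tempered version. The risk is infinite unless $P\ll U$. We also set it to infinity if Bayes' rule is undefined with positive probability.

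In the Gaussian location model, $P_\theta=\mathcal N(\theta,\sigma^2I_d)$ and $k\ge1$. There we use the squared risk of the tempered posterior mean,
$$
\mathrm{MSE}^\eta_k(\theta)=\mathbb E\Big\|\sum_jw_j(D_k)\theta_j-\theta\Big\|^2 .
$$

**Key quantities.** The Hellinger metric $h$ is normalized by $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $2h^2\le\mathrm{KL}$. Write $h(P,S)=\inf_{Q\in S}h(P,Q)$. The distance to the support is $\varepsilon(P)=\min_jh(P,P_j)$.

## 4 Main Results

### 4.1 Library Bounds

**Theorem 1 (Linear library).** *For every frozen prior on $M$ tasks and every $k\ge0$, there is a set $S_k\subset\mathcal K$ with $|S_k|\le3M$ such that*
$$
R_k(P)\ \ge\ \tfrac1{64}\,h^2(P,S_k)\qquad\text{for every distribution }P. \tag{1}
$$
*For each $\epsilon>0$, at most $2Me^{8-(k+1)\epsilon^2/2}$ members $Q$ of $S_k$ have $\varepsilon(Q)\ge\epsilon$.*

The library is chosen before $P$. The second assertion says that created tasks disappear exponentially as context grows, at a rate involving no KL gap. The order $M$ is necessary: if the $P_j$ are mutually singular, each has zero risk for $k\ge1$.

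*Proof sketch.* Draw a context from $P$ and an index $J$ from the posterior. If the next prediction is accurate, then given $J$ the whole context resembles a sample from $P_J$. We deduce that, if $P$ is predicted much better than its floor, contexts drawn from the supported tasks must themselves produce predictions near $P$, with total probability at least $1/2$. Those tasks have total probability $M$ to supply, so they can serve at most $2M$ separated targets. Appendix B gives the proof. □

**Corollary 2 (A floor without separation).** *If $(k+1)\varepsilon(P)^2>8+\log(2M)$, then $R_k(P)\ge\varepsilon(P)^2/64$.*

A larger library removes the dependence on $k$ and puts the same loss on both sides.

**Theorem 3 (One library for all context lengths).** *There is an absolute constant $C$ such that every frozen prior on $M$ tasks has a set $S\subset\mathcal K$ with $|S|\le M^C$ and*
$$
\min_{Q\in S}\mathrm{KL}(P\|Q)\ \le\ 22\inf_{k\ge0}R_k(P)+\frac1M\qquad\text{for every distribution }P. \tag{2}
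$$

*Proof sketch.* All tasks with risk at most $r$ at some context length share a good code for sequences of length about $r^{-1}\log M$. Sampling from this code gives a random predictor that is accurate for any given one of them with probability $M^{-O(1)}$. Uniform convergence shows that polynomially many samples serve all of them. Appendix C gives the proof. □

For a class $\mathcal F$, let $M^*(\mathcal F,r)$ be the least size of a frozen prior under which every $P\in\mathcal F$ has $R_k(P)\le r$ for some $k$. The length $k$ may depend on $P$. Let $N_{\rm KL}(\mathcal F,r)$ be the least size of a set $S$ with $\min_{Q\in S}\mathrm{KL}(P\|Q)\le r$ for all $P\in\mathcal F$.

**Corollary 4 (Task complexity).** *For every class $\mathcal F$ and every $r>0$,*
$$
N_{\rm KL}(\mathcal F,23r)^{1/C}\le\max\{M^*(\mathcal F,r),\lceil1/r\rceil\},\qquad M^*(\mathcal F,r)\le\max\{N_{\rm KL}(\mathcal F,r/2),2\}.
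$$
*If a prior on $M$ tasks has risk at most $r$ throughout $\mathcal F$ at one common context length, then $3M$ Hellinger balls of radius $8\sqrt r$ cover $\mathcal F$.*

For example, take binary labels with uniform inputs on $[0,1]^d$ and $\beta$-Hölder label probabilities in $[1/4,3/4]$. The logarithm of the Hellinger covering number at radius $\sqrt r$ has order $r^{-d/(2\beta)}$. Any frozen prior attaining the minimax rate $k^{-2\beta/(2\beta+d)}$ therefore needs $\exp(\Omega(k^{d/(2\beta+d)}))$ tasks, even if they are chosen outside the class.

### 4.2 Critical Temperatures

**Theorem 5 (Gaussian library).** *In the Gaussian location model, let $\eta>1/2$. For every dimension, every prior on $M$ means and every $k\ge1$, there is a set $S\subset\mathbb R^d$ with $|S|\le5M$ such that*
$$
\mathrm{MSE}_k^\eta(\theta)\ \ge\ \frac1{160}\Big(1-\frac1{2\eta}\Big)^2\min_{s\in S}\|\theta-s\|^2\qquad\text{for every }\theta\in\mathbb R^d .
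$$

Taking $\theta$ to be the vector of regression values gives the same statement for in-sample risk in fixed-design Gaussian regression.

**Theorem 6 (Tempering creates superlinearly many tasks).** *Fix $c>0$.*

*(a) For every $\eta\in(0,1)$ there is $\zeta>0$ with the following property. For arbitrarily large $M$, there are a prior on $M$ binary classification tasks and a context length $k$ such that every set $S$ satisfying $R_k^\eta(P)\ge c\,h^2(P,S)$ for all $P$ has $|S|\ge M^{1+\zeta}$.*

*(b) For every $\eta\in(0,1/2)$, the same holds in the Gaussian location model, with $\mathrm{MSE}_k^\eta$ and Euclidean distance.*

Thus $\eta=1$ is the smallest positive power at which a linear library exists for all likelihoods. The Gaussian threshold $1/2$ is also the power at which Leung and Barron (2006) obtain an oracle inequality with leading constant one.

*Proof sketch.* Index tasks by $\{0,1\}^d$. Below the stated powers, the tempered posterior can have an entropy that is exponentially larger, in the per-coordinate signal strength, than the squared error of its mean. This entropy lets us delete most tasks without changing the prediction. Too few tasks remain to cover the cube at the accuracy achieved. Appendix E gives the proof. □

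### 4.3 The Best Frozen Prior

Let $\theta\sim\mathcal N(0,I_d)$ in the Gaussian location model. Put
$$
u=\sigma^2/k,\qquad \delta=M^{-2/d},\qquad \gamma=\delta/(1-\delta).
$$
Per coordinate, $u/(1+u)$ is the unrestricted Bayes risk, and $\delta$ is Shannon's lower bound on the floor of an $M$-point support. Define
$$
\Psi(u,\delta)=\begin{cases}
\dfrac u{1+u}, & u\ge\gamma,\\[2mm]
\dfrac{u+(1-u/\gamma)^2}{1+u}, & \dfrac{2\delta}{2-\delta}\le u\le\gamma,\\[2mm]
\delta-\dfrac{(1-\delta)u^2}{4(1+u)}, & u\le\dfrac{2\delta}{2-\delta}.
\end{cases}
$$

**Theorem 7 (Exact Gaussian optimum).** *For all $d,k\ge1$ and every prior on $M$ means,*
$$
d^{-1}\,\mathbb E_\theta\,\mathrm{MSE}^1_k(\theta)\ \ge\ \Psi(u,\delta)\ \ge\ \tfrac{25}{27}\,\delta .
$$
*For fixed $u,\alpha>0$ and $M=\lceil e^{\alpha d}\rceil$, the infimum of the left side over priors converges to $\Psi(u,e^{-2\alpha})$ as $d\to\infty$. The second inequality is an equality at $u=1$, $\delta=3/5$.*

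To first order in the exponent, $(1+k/\sigma^2)^{d/2}$ tasks are thus necessary and sufficient to match the unrestricted Bayes risk. At intermediate context lengths, mixing beats Shannon's bound, by at most the fraction $2/27$.

## 5 Discussion

**What the results settle.** The conclusion that context cannot create omitted tasks has a finite-context form: it can create only linearly many. Exact Bayesian averaging can beat its own support by an arbitrary factor. It cannot beat oracle retrieval from a moderately enlarged library by more than a constant factor, in the senses of (1) and (2).

**A behavioral test.** Predictions need not identify an internal prior, but they do bound its size. Suppose a model has excess log loss at most $r$, at one context length, on $N$ tasks with pairwise Hellinger distances above $16\sqrt r$. By Theorem 1, no Bayes predictor over fewer than $N/3$ tasks achieves those losses, whatever its tasks and weights.

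## 6 Limitations

The proofs use i.i.d. contexts and do not cover Markov tasks. The general bounds concern log loss; squared risk is treated only in Gaussian location models. We do not decide whether a linear library suffices in Theorem 3. We also leave open $\eta=1/2$ for Gaussian locations and $\eta>1$ for general likelihoods. The constants outside Theorem 7 are not optimized. There are no experiments, and we make no claim that trained models perform Bayesian updating.

## A Standard Facts

We use the chain rule, convexity and data processing for KL divergence, together with the following facts. Write $H_2$ for binary entropy in nats.

**(F1)** For probability measures $\mu,\nu$ and an event $B$, Pinsker's inequality gives $|\mu(B)-\nu(B)|\le\sqrt{\mathrm{KL}(\mu\|\nu)/2}$. Data processing gives
$$\mu(B)\log\frac1{\nu(B)}\le\mathrm{KL}(\mu\|\nu)+\log2 .$$

**(F2)** (Gross, 1975.) If $\nu=\mathcal N(c,I_d)$ and $d\mu/d\nu$ is smooth and positive, then $\mathrm{KL}(\mu\|\nu)\le\frac12\mathbb E_\mu\|\nabla\log(d\mu/d\nu)\|^2$.

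**(F3)** (Symmetrization and contraction; Ledoux and Talagrand, 1991.) Let $Z_1,\dots,Z_T$ be i.i.d., let $\xi_t$ be independent uniform signs, and let $\phi$ be $\lambda$-Lipschitz with $\phi(0)=0$. For a uniformly bounded, separable class of functions $f$,
$$
\mathbb E\sup_f\Big|\frac1T\sum_t\phi(f(Z_t))-\mathbb E\phi(f(Z_1))\Big|\le4\lambda\,\mathbb E\sup_f\Big|\frac1T\sum_t\xi_tf(Z_t)\Big| .
$$

**(F4)** (Rate–distortion converses; Cover and Thomas, 2006.) Let the random vector $V$ take at most $N$ values. If $Y\sim\mathcal N(0,vI_d)$, then $\mathbb E\|Y-V\|^2\ge dvN^{-2/d}$. If $\theta$ is uniform on $\{0,1\}^d$, $V\in\{0,1\}^d$ and $\mathbb E\|\theta-V\|^2\le d\lambda$ with $\lambda\le1/2$, then $\log N\ge d(\log2-H_2(\lambda))$.

## B Proofs of Theorem 1 and Corollary 2

Fix $k$, put $n=k+1$, and suppose $R=R_k(P)<\infty$. Then $q_{D_k}(X_n)>0$ almost surely, so the posterior given $D_n$ is defined. Consider two laws of $(D_n,J)$:

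- Under $\Gamma$, draw $D_n\sim P^n$ and then $J\sim w(D_n)$. Put $a_j=\Gamma(J=j)$.
- Under $\Lambda$, draw $J\sim a$ and then $D_n\sim P_J^n$.

Let $\Gamma_m$ and $\Lambda_m$ be their marginals on $(D_m,J)$.

**Lemma 8 (Reversing the posterior).** *For $0\le m\le n$, $\ \mathrm{KL}(\Gamma_m\|\Lambda_m)\le mR$.*

*Proof.* Let $\Gamma'$ draw $D_k\sim P^k$, then $J\sim w(D_k)$, then $X_n\sim P_J$. Bayes' rule reads
$$
w_j(D_n)=w_j(D_k)\,\frac{p_j(X_n)}{q_{D_k}(X_n)} .
$$
Hence $d\Gamma/d\Gamma'=p(X_n)/q_{D_k}(X_n)$, and $\mathrm{KL}(\Gamma\|\Gamma')=R$. Define
$$
c_i=\mathbb E_\Gamma\,\mathrm{KL}\big(\Gamma(X_i\in\cdot\mid J,D_{i-1})\,\big\|\,P_J\big).
$$
The chain rule for $\mathrm{KL}(\Gamma\|\Gamma')$ gives $c_n\le R$.

The law $\Gamma$ is invariant under permutations of the observations, so $(J,D_{i-1},X_i)$ has the same law as $(J,D_{i-1},X_n)$. The conditional law of $X_n$ given $(J,D_{i-1})$ is an average of its conditional laws given $(J,D_k)$. Convexity therefore gives $c_i\le c_n$. Since $\Gamma$ and $\Lambda$ have the same $J$-marginal, $\mathrm{KL}(\Gamma_m\|\Lambda_m)=\sum_{i\le m}c_i\le mR$. □

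**Lemma 9 (Probability used by a created task).** *Suppose $R\le\varepsilon(P)^2/64$. Every event $E\subset\mathcal X^k$ with $P^k(E)\ge3/4$ satisfies*
$$
\sum_jP_j^k(E)\ \ge\ \tfrac12\exp\big((n\varepsilon(P)^2-8)_+\big).
$$

*Proof.* Put $x=n\varepsilon(P)^2$. Lemma 8 gives $\mathrm{KL}(\Gamma\|\Lambda)\le x/64$.

If $x\le8$, Pinsker's inequality gives $\sum_jP_j^k(E)\ge\Lambda(D_k\in E)\ge\frac34-\frac14$.

If $x>8$, let $B=\{p_J(D_n)<e^xp(D_n)\}$. On $B$ we have $p_J(D_n)\le e^{x/2}\sqrt{p_J(D_n)p(D_n)}$. Integrating gives
$$
\Lambda(B)\le e^{x/2}\big(1-\varepsilon(P)^2\big)^n\le e^{-x/2}.
$$
By (F1), $\Gamma(B)\le(x/64+\log2)/(x/2)<1/4$. Thus the set
$$
G=\{D_n:\ D_k\in E,\ \max_jp_j(D_n)\ge e^xp(D_n)\}
$$
has $P^n(G)\ge1/2$. It follows that $\sum_jP_j^k(E)\ge\sum_jP_j^n(G)\ge e^x/2$. □

**Lemma 10 (Covering heavy balls).** *Let $\nu$ be a finite Borel measure on a compact metric space $K$, and let $b:K\to(0,\infty)$ be continuous. There is a finite set $S\subset K$ with $\sum_{s\in S}b(s)\le\nu(K)$ such that $\operatorname{dist}(x,S)\le3r$ whenever the closed ball $\mathbb B(x,r)$ has $\nu$-mass at least $b(x)$.*

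*Proof.* This is a Vitali selection. Let $r(x)$ be the least radius with $\nu(\mathbb B(x,r(x)))\ge b(x)$, or infinity if there is none. Write $\mathbb B_x=\mathbb B(x,r(x))$. Since $\min b>0$, the set $S_0=\{x:r(x)=0\}$ is finite. Let $A$ be the set of $x$ with $r(x)<\infty$ and $\mathbb B_x\cap S_0=\emptyset$.

We claim that $\inf_Ar>0$. Otherwise there are $x_i\in A$ with $r(x_i)\to0$ and $x_i\to x$. Every neighborhood of $x$ eventually contains $\mathbb B_{x_i}$, so $\nu(\{x\})\ge b(x)$ and $x\in S_0$. The balls $\mathbb B_{x_i}$ therefore lie in shrinking punctured neighborhoods of $x$. Their masses tend to zero, contradicting $\min b>0$.

Now select points of $A$ successively. Call $x\in A$ available if $\mathbb B_x$ misses all previously selected balls. At each step choose an available point whose radius is at most twice the infimum of the available radii. The selected balls are disjoint, so the process stops. Let $S$ consist of $S_0$ and the selected points. Disjointness gives $\sum_{s\in S}b(s)\le\nu(K)$.

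Suppose $r(x)<\infty$. If $x\notin A$, then $\operatorname{dist}(x,S_0)\le r(x)$. If $x\in A$, let $\mathbb B_s$ be the first selected ball meeting $\mathbb B_x$. The point $x$ was available when $s$ was chosen. Hence $r(s)\le2r(x)$ and $\operatorname{dist}(x,s)\le3r(x)$. □

*Proof of Theorem 1.* The space $(\mathcal K,h)$ is compact, being a continuous image of the simplex. Define on it
$$
\nu(\cdot)=\sum_jP_j^k(Q_{D_k}\in\cdot),\qquad b(Q)=\tfrac12\exp\big((n\varepsilon(Q)^2/2-8)_+\big).
$$
The measure $\nu$ has mass $M$. Let $S'$ be given by Lemma 10, and put $S_k=S'\cup\{P_1,\dots,P_M\}$. Both counting assertions follow from $\sum_{Q\in S'}b(Q)\le M$.

Fix $P$. If $R>\varepsilon(P)^2/64$, then (1) holds because $S_k$ contains the support. Otherwise put $s=\sqrt{R/2}$, so that $\mathbb E\,h^2(P,Q_{D_k})\le s^2$. Choose $Q_0\in\mathcal K$ with $h(P,Q_0)\le s$. Then $\varepsilon(Q_0)\le\varepsilon(P)+s\le\sqrt2\,\varepsilon(P)$.

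By Markov's inequality, $E=\{h(P,Q_{D_k})\le2s\}$ has $P^k(E)\ge3/4$. Lemma 9 gives
$$
\nu(\mathbb B(Q_0,3s))\ge\sum_jP_j^k(E)\ge b(Q_0).
$$
So $h(Q_0,S')\le9s$, and $h^2(P,S')\le100s^2=50R$. □

*Proof of Corollary 2.* If the conclusion failed, Lemma 9 with $E=\mathcal X^k$ would give $M\ge\frac12e^{n\varepsilon(P)^2-8}>M$. □

## C Proofs of Theorem 3 and Corollary 4

Fix $r>0$ and put
$$
\rho=\min\{r,1\},\qquad L=\log(2M/\rho),\qquad \mathcal P_r=\{P:R_k(P)\le r\text{ for some }k\}.
$$
We first construct a subset of $\mathcal K$ of size at most $e^{C_0L}$, with $C_0$ absolute, that contains a point within KL divergence $11r$ of each $P\in\mathcal P_r$.

Each $P\in\mathcal P_r$ has some $Q\in\mathcal K$ with $\mathrm{KL}(P\|Q)\le r$. Since $q\le M$,
$$
\mathrm{KL}(P\|U)\le r+\log M,\qquad P(p>\tau)\le r/L,\quad\text{where }\tau=Me^{L+1}. \tag{3}
$$
For the second bound, note that $p\log(p/q)-p+q$ is nonnegative, integrates to $\mathrm{KL}(P\|Q)$, and is at least $Lp$ on $\{p>\tau\}$. If $r\ge L$, the first bound shows that $\{U\}$ suffices. Assume from now on that $r<L$.

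**1. A common code.** Let $m=\lceil L/r\rceil$. Then $mr\le2L$. Also $m\le e^L/\rho$, so $M(m+1)\le e^{2L}$.

For $0\le i\le m$, define a law $V_i$ on $\mathcal X^m$ as follows. Draw $D_i$ from $U_i=M^{-1}\sum_jP_j^i$, and draw the other $m-i$ coordinates i.i.d. from $Q_{D_i}$. Let $V$ be the average of $V_0,\dots,V_m$.

Suppose $R_k(P)\le r$, and take $i=\min\{k,m\}$. Lemma 8, data processing and $\sum_ja_jP_j^i\le MU_i$ give $\mathrm{KL}(P^i\|U_i)\le\log M+ir$. If $i<m$, then $i=k$, and each remaining coordinate contributes $R_k(P)$ to $\mathrm{KL}(P^m\|V_i)$. Therefore
$$
\mathrm{KL}(P^m\|V)\le\log(M(m+1))+mr\le4L. \tag{4}
$$

**2. A random predictor.** The one-step conditional laws of each $V_i$ lie in $\mathcal K$, and hence so do those of $V$. Define them to be $U$ on null histories. For $x\in\mathcal X^m$ put
$$
\bar Q_x=\frac1m\sum_{t=1}^mV(X_t\in\cdot\mid x_1,\dots,x_{t-1})\in\mathcal K .
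$$
Convexity, the chain rule and (4) give $\mathbb E_{X\sim P^m}\mathrm{KL}(P\|\bar Q_X)\le4L/m\le4r$. So $\mathrm{KL}(P\|\bar Q_X)\le8r$ with $P^m$-probability at least $1/2$. Let $\nu$ be the law of $\bar Q_X$ under $X\sim V$. By (F1) and (4),
$$
\nu\{Q:\mathrm{KL}(P\|Q)\le8r\}\ge e^{-10L}\qquad\text{for all }P\in\mathcal P_r. \tag{5}
$$

**3. One sample for all tasks.** For $Q\in\mathcal K$, put $Q^\circ=(1-\rho/2)Q+(\rho/2)U$. Then $\mathrm{KL}(P\|Q^\circ)\le\mathrm{KL}(P\|Q)+r$, and $g_Q=\log(M/q^\circ)$ takes values in $[0,L]$. Define
$$
F_P(Q)=\mathrm{KL}(P\|U)-\log M+\int\min\{p,\tau\}\,g_Q\,dU .
$$
These functions are continuous on $\mathcal K$, so they form a separable class. Without the truncation at $\tau$, the right side would equal $\mathrm{KL}(P\|Q^\circ)$. Hence (3) gives
$$
F_P(Q)\le\mathrm{KL}(P\|Q^\circ)\le F_P(Q)+r. \tag{6}
$$
Let $\psi_P=\min\{1,(10r-F_P)_+/r\}$. By (5) and (6), $\int\psi_P\,d\nu\ge e^{-10L}$.

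Draw $Q_1,\dots,Q_T$ i.i.d. from $\nu$, and apply (F3) to the functions $10r-F_P$. Their constant terms lie in $[0,11L]$ by (3). Their integral terms contribute at most
$$
\tau\int\mathbb E\Big|\frac1T\sum_t\xi_tg_{Q_t}\Big|\,dU\le\frac{\tau L}{\sqrt T}.
$$
Consequently
$$
\mathbb E\sup_{P\in\mathcal P_r}\Big|\frac1T\sum_t\psi_P(Q_t)-\int\psi_P\,d\nu\Big|\le\frac{4L(11+\tau)}{r\sqrt T}.
$$
We have $1/r\le e^L$, $\tau\le e^{2L+1}$ and $L\ge\log4$. So the right side is below $e^{-10L}$ for some $T\le e^{C_0L}$. Fix a sample for which the supremum is below $e^{-10L}$. Every $P\in\mathcal P_r$ then has $\psi_P(Q_t)>0$ for some $t$, and (6) gives $\mathrm{KL}(P\|Q_t^\circ)\le11r$.

**4. All risk levels.** Let $S$ be the union of these sets over $r_i=2^i/(11M)$, $i\ge0$. At every level $L\le\log(22M^2)$, so all but $O(\log M)$ levels contribute only $U$. Thus $|S|\le M^C$. If $R_k(P)<\infty$, the least $r_i\ge R_k(P)$ satisfies $11r_i\le\max\{22R_k(P),1/M\}$. Taking the infimum over $k$ proves (2). □

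*Proof of Corollary 4.* Repeating a task and splitting its weight leaves the predictor unchanged. We may thus assume $M\ge1/r$, and Theorem 3 gives the first inequality.

For the second, take the uniform prior on a KL cover $P_1,\dots,P_N$ of radius $r/2$. For $P\in\mathcal F$, the chain rule gives
$$
\sum_{k<n}R_k(P)=\mathrm{KL}\Big(P^n\,\Big\|\,\frac1N\sum_jP_j^n\Big)\le\log N+\frac{nr}2 .
$$
For large $n$, some term is at most $r$. The last assertion follows from Theorem 1. □

## D Proof of Theorem 5

The posterior depends only on the sample mean $Y$. Rescale so that $Y\sim\mathcal N(\theta,I_d)$. Then $w_j(y)\propto\pi_je^{-\eta\|y-\theta_j\|^2/2}$. Put
$$
m(y)=\sum_jw_j(y)\theta_j,\quad R=\mathbb E\|m(Y)-\theta\|^2,\quad\kappa=\eta-\tfrac12,\quad\epsilon=\min_j\|\theta_j-\theta\| .
$$
Let $\nu$ be the sum over $j$ of the laws of $m(Y)$ under $Y\sim\mathcal N(\theta_j,I_d)$. Apply Lemma 10 to $\nu$ on the convex hull of the $\theta_j$, with $b=1/4$. Adding the $\theta_j$ to the resulting set gives $S$ with $|S|\le5M$.

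The claimed bound is immediate if $\epsilon=0$ or $R>\kappa^2\epsilon^2/(64\eta^2)$. Assume neither holds, and put $x=\kappa^2\epsilon^2/2$.

Let $\Gamma$ be the law of $(Y,J)$ with $J\sim w(Y)$. Let $\Lambda$ have the same $J$-marginal, with $Y\sim\mathcal N(\theta+\eta(\theta_J-\theta),I_d)$ given $J$. Since $\nabla\log w_j=\eta(\theta_j-m)$,
$$
\nabla_y\log\frac{d\Gamma(\cdot\mid j)}{d\Lambda(\cdot\mid j)}=\eta(\theta_j-m(y))-\eta(\theta_j-\theta)=\eta(\theta-m(y)).
$$
Applying (F2) for each $j$ and averaging gives $\mathrm{KL}(\Gamma\|\Lambda)\le\eta^2R/2\le x/64$.

Let $B=\{\|Y-\theta_J\|>\|Y-\theta\|\}$ and $v=\theta_J-\theta$. Under $\Lambda$, given $J$, the log-likelihood ratio $\langle Y-\theta,v\rangle-\|v\|^2/2$ has law $\mathcal N(\kappa\|v\|^2,\|v\|^2)$, and $B$ is the event that it is negative. Hence $\Lambda(B)\le\frac12e^{-x}$.

If $x\le2$, Pinsker's inequality gives $\Gamma(B)\le5/8$. If $x>2$, (F1) gives $\Gamma(B)\le1/64+(\log2)/2<5/8$.

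The event $E=\{\|m(Y)-\theta\|\le\sqrt{8R}\}$ has probability at least $7/8$. So with probability at least $1/4$, $E$ occurs and some supported mean has likelihood at least that of $\theta$. Integrating over this event gives $\sum_j\mathcal N(\theta_j,I_d)(E)\ge1/4$.

Choose $z$ in the convex hull with $\|z-\theta\|\le\sqrt R$. Then $\nu(\mathbb B(z,(1+\sqrt8)\sqrt R))\ge1/4$. Lemma 10 gives $\operatorname{dist}(\theta,S)^2\le(4+3\sqrt8)^2R\le160R$. □

## E Proof of Theorem 6

In both constructions, tasks $P_\theta$ are indexed by $\theta\in\{0,1\}^d$. Draw $\theta$ uniformly and draw the context $D$ from $P_\theta$. Under the uniform prior on the whole cube, the tempered posterior $\mu_D$ will be a product measure with full support. Let $m$ be its mean, and let $s_i=|m_i-\theta_i|$.

If $\ell_i$ is the log-likelihood ratio of the wrong value of coordinate $i$ to the right one, then $s_i=(1+e^{-\eta\ell_i})^{-1}$. Therefore
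$$
s_i^2\le e^{b\ell_i}\quad(0\le b\le2\eta),\qquad H_2(s_i)\ge\min\{s_i,1-s_i\}\ge\tfrac12e^{\eta\ell_i}\mathbf 1\{\ell_i\le0\}. \tag{7}
$$

**Lemma 11 (Thinning the support).** *Suppose that, as $d\to\infty$, constants $\rho,H>0$ satisfy*
$$
\limsup\frac1d\,\mathbb E\sum_is_i^2\le\rho,\qquad\Pr\Big(\sum_iH_2(s_i)\ge3Hd\Big)\to1. \tag{8}
$$
*Then there are uniform priors on $M=\lceil2^de^{-Hd}\rceil$ vertices whose tempered posterior means $\hat m$ satisfy $\limsup d^{-1}\mathbb E\|\hat m-\theta\|^2\le\rho$.*

*Proof.* Put $W(v)=2^d\mu_D(v)$ and $\tau=2^de^{-2Hd}$. Given $D$, under $v\sim\mu_D$, the variable $\log W(v)$ has mean $d\log2-\sum_iH_2(s_i)$ and variance at most $d$. By Chebyshev's inequality and (8), the quantity $\lambda_D=\mu_D(W>\tau)$ satisfies $\mathbb E\lambda_D\to0$.

Draw $v_1,\dots,v_M$ uniformly and independently of everything else. For a vector-valued function $g$ with $\|g\|\le1$, splitting at $W=\tau$ gives
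$$
\mathbb E\Big[\Big\|\frac1M\sum_jW(v_j)g(v_j)-\int g\,d\mu_D\Big\|\ \Big|\ D\Big]\le\sqrt{\tau/M}+2\lambda_D .
$$
Indeed, a truncated summand has second moment at most $\tau$, and each of the two discarded tails contributes at most $\lambda_D$.

Let $A$ and $Z$ be the empirical averages for $g(v)=(v-m)/\sqrt d$ and $g=1$. Then $\mathbb E\|A\|+\mathbb E|Z-1|\to0$. The vector $(\hat m-m)/\sqrt d=A/Z$ has norm at most $1$ and equals $A+(1-Z)A/Z$. Its squared norm is thus at most $\|A\|+|Z-1|$. So $\mathbb E\|\hat m-m\|^2=o(d)$. Apply Minkowski's inequality and fix a draw of the vertices that is at least as good as the average. □

We verify (8) in each model, with a signal parameter $t$ and
$$
\rho=e^{-\beta t},\qquad H=\tfrac1{16}e^{-\alpha t},\qquad0<\alpha<\beta, \tag{9}
$$
where $\alpha$ and $\beta$ depend only on $\eta$.

**Gaussian model, $\eta<1/2$.** Take $k=1$ and $\sigma^2=1/t$. The $\ell_i$ are i.i.d. $\mathcal N(-t/2,t)$. With $b=\min\{2\eta,1/2\}$, (7) gives $\mathbb Es_i^2\le e^{-b(1-b)t/2}$.

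Tilting by $e^{\eta\ell_i}$ moves the mean of $\ell_i$ to $(\eta-\frac12)t<0$. So (7) also gives $\mathbb EH_2(s_i)\ge\frac14e^{-\eta(1-\eta)t/2}$. The law of large numbers yields (8) and (9), with $\alpha=\eta(1-\eta)/2$ and $\beta=b(1-b)/2$.

**Classification model, $\eta<1$.** The input $i$ is uniform on $\{1,\dots,d\}$. Its label has law $f_{\theta_i}$, where $f_0=\mathrm{Ber}(a)$ and $f_1=\mathrm{Ber}(1/2)$. Take $k=td$ with $t$ an integer. For $0<b<1$,
$$
\psi(b):=\sum_yf_0(y)^{1-b}f_1(y)^b=2^{-b}\big(a^{1-b}+(1-a)^{1-b}\big)\longrightarrow2^{-b}\quad\text{as }a\to0 .
$$
Choose $b_0\in(\eta,\min\{2\eta,1\})$ and $b_1\in(0,\min\{2\eta,1-\eta\})$. Fix $a\in(0,1/2)$ so small that
$$
\psi_*:=\max\{\psi(b_0),\psi(1-b_1)\}\ <\ \chi:=2^{-\eta}(1-a)^{1-\eta}.
$$
The number $N_i$ of occurrences of input $i$ is binomial, with $\mathbb Ez^{N_i}\to e^{-t(1-z)}$. Applying (7) with $b=b_{\theta_i}$ gives $\mathbb Es_i^2\le\mathbb E\psi_*^{N_i}$.

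For the entropy, keep only the event that $\theta_i=0$ and all labels at input $i$ are $0$. On this event $\ell_i\le0$, and (7) gives $\mathbb EH_2(s_i)\ge\frac14\mathbb E\chi^{N_i}$.

Given the inputs, the variables $H_2(s_i)$ are independent and bounded. Changing one input changes the conditional mean of their sum by at most $2\log2$. By the Efron–Stein inequality, the sum has variance $O(d)$ for fixed $t$. This yields (8) and (9), with $\alpha=1-\chi$ and $\beta=1-\psi_*$.

The predicted label probability at input $i$ is $a+(\frac12-a)\hat m_i\in[a,\frac12]$. Bounding KL divergence by chi-squared divergence gives the first relation below, and the second is immediate:
$$
R_k^\eta(P_\theta)\le\frac{\mathbb E[\|\hat m-\theta\|^2\mid\theta]}{ad},\qquad h^2(P_\theta,P_{\theta'})=\frac{h^2(f_0,f_1)}d\,\|\theta-\theta'\|^2. \tag{10}
$$

**Size of a library.** Use the prior of Lemma 11, and let $S$ be a finite set satisfying the library inequality with constant $c$. Replace each member of $S$ by a nearest task in the cube. This at most doubles its distance to any task in the cube.

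The resulting set $S'\subset\{0,1\}^d$ satisfies, for large $d$,
$$
\mathbb E\min_{v\in S'}\|\theta-v\|^2\le K\rho d .
$$
Here $K=5/c$ in the Gaussian model and, by (10), $K=5/(ca\,h^2(f_0,f_1))$ in the classification model. In both cases $K$ is independent of $t$.

By (9), we can fix $t$ so large that $K\rho\le1/2$ and $H_2(K\rho)\le H/2$. Then (F4) gives $\log|S|\ge d(\log2-H/2)$, whereas $\log M=d(\log2-H)+o(1)$. The theorem follows for large $d$, with any $\zeta>0$ such that $1+\zeta<(\log2-H/2)/(\log2-H)$. □

## F Proof of Theorem 7

**A risk identity.** The sample mean has marginal law $Y\sim\mathcal N(0,(1+u)I_d)$. Let $J$ be drawn from the frozen posterior, let $m(Y)=\mathbb E[\theta_J\mid Y]$, and put
$$
q=d^{-1}\mathbb E\langle\theta,m(Y)\rangle,\qquad s=d^{-1}\mathbb E\|\theta_J\|^2 .
$$
Since $\mathbb E[\theta\mid Y]=Y/(1+u)$, we have $\mathbb E\langle Y,m\rangle=(1+u)qd$. Gaussian integration by parts gives $\mathbb E\operatorname{div}m=qd$. Differentiating the posterior weights gives $\operatorname{div}m=u^{-1}\operatorname{tr}\operatorname{Cov}(\theta_J\mid Y)$. Hence $q\ge0$, $\ \mathbb E\|m\|^2=(s-uq)d$, and
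$$
d^{-1}\mathbb E\|m-\theta\|^2=1-(2+u)q+s. \tag{11}
$$

**Lower bound.** Cauchy–Schwarz applied to $\mathbb E\langle Y,m\rangle$ gives $s-uq\ge(1+u)q^2$. By (F4), $\mathbb E\|Y-c\theta_J\|^2\ge(1+u)\delta d$ for every real $c$. Minimizing over $c$ gives $s\ge(1+u)q^2/(1-\delta)$. Thus
$$
s\ \ge\ s(q):=\max\Big\{(1+u)q^2+uq,\ \frac{(1+u)q^2}{1-\delta}\Big\}.
$$
So (11) is at least the minimum over $q\ge0$ of the convex function $1-(2+u)q+s(q)$.

The first entry of $s(q)$ is the larger for $q\le q_c=u/(\gamma(1+u))$, and the second for $q\ge q_c$. The two corresponding quadratics are minimized at
$$
q_1=\frac1{1+u},\qquad q_2=\frac{(2+u)(1-\delta)}{2(1+u)} .
$$
We have $q_1\le q_c$ exactly when $u\ge\gamma$, and $q_2\ge q_c$ exactly when $u\le2\delta/(2-\delta)$. Between these ranges the minimum is at $q_c$. Substitution gives the three branches of $\Psi$.

**The constant $25/27$.** As a function of $u$, $\Psi$ is continuous, increasing on its first branch and decreasing on its third. It is therefore bounded below by the minimum of the middle expression over $u>0$. With $v=1+u$, that expression is
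$$
1-\frac{2(1+\gamma)}{\gamma^2}+\frac1{\gamma^2}\Big(v+\frac{1+2\gamma}v\Big).
$$
It is minimized at $v=\sqrt{1+2\gamma}$, where it equals $1-4/(v+1)^2$. At this $v$ we have $\delta=(v^2-1)/(v^2+1)$, so the ratio to $\delta$ is
$$
1-\frac{2(v-1)}{(v+1)^3}\ \ge\ \frac{25}{27}.
$$
Equality holds at $v=2$, that is, at $u=1$ and $\delta=3/5$. This point lies in the middle branch.

**Attainment.** Now let $\delta=e^{-2\alpha}$. Let $q_*>0$ be the minimizer found above, and put $s=s(q_*)$. Draw the $M$ means independently and uniformly from the sphere of radius $\sqrt{sd}$, and give them equal weights.

Let $z_j$ be the cosine of the angle between $Y$ and $\theta_j$. The $z_j$ are i.i.d. and independent of $Y$, with density proportional to $(1-z^2)^{(d-3)/2}$. The posterior weights are proportional to $e^{d\beta_Yz_j}$, where
$$
\beta_Y=\frac{\|Y\|\sqrt{s/d}}u\ \longrightarrow\ \beta=\frac{\sqrt{s(1+u)}}u\quad\text{in probability}.
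$$
For a fixed nondegenerate interval $I\subset[-1,1]$, the number of cosines in $I$ is binomial with mean $e^{d\,e(I)+o(d)}$, where $e(I)=\alpha+\sup_{z\in I}\frac12\log(1-z^2)$. By the Markov and Chebyshev inequalities, with probability tending to one, this number is zero if $e(I)<0$, at most $e^{o(d)}$ if $e(I)=0$, and $e^{d\,e(I)+o(d)}$ if $e(I)>0$.

Apply these estimates to arbitrarily fine finite partitions of $[-1,1]$. They show that $z_J$ converges in probability to the maximizer of the strictly concave function
$$
f(z)=\beta z+\tfrac12\log(1-z^2)\qquad\text{on }|z|\le\sqrt{1-\delta}.
$$

Put $z_*=q_*\sqrt{(1+u)/s}$. The definition of $s(q_*)$ gives $z_*\le\sqrt{1-\delta}$ and
$$
f'(z_*)=z_*s\Big(\frac1{uq_*}-\frac1{s-(1+u)q_*^2}\Big)\ \ge\ 0 .
$$
At least one of these two inequalities is an equality, so $z_*$ is the maximizer.

Since $|\langle Y,\theta_J\rangle|/d\le\|Y\|\sqrt{s/d}$, these variables are uniformly integrable. Hence
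$$
d^{-1}\mathbb E\langle Y,\theta_J\rangle\to z_*\sqrt{s(1+u)}=(1+u)q_* .
$$
By (11), the risk averaged over the random support tends to $1-(2+u)q_*+s(q_*)=\Psi(u,\delta)$. Some support is at least as good as this average. Together with the lower bound and the continuity of $\Psi$, this proves the limit. □
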